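# Multivariate Outcomes with Many Interconnected Communities: The Exact Range of Efficient Inference on Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Omics features often form communities that are correlated both internally and with one another. Yang, Chen, Lee, Wang and Chen (2024) describe such outcomes by a multivariate autoregressive regression model with uniform-block dependence. Their theory gives asymptotic normality and efficiency of maximum likelihood when the sample size $n$ grows and the numbers of communities $G$, features $R$ and covariates $p$ stay fixed. We determine how far this conclusion extends, on the stable region of the autoregression, when all four grow. We construct an explicit estimator that is asymptotically normal and efficient, uniformly over all parameter values and all linear contrasts, whenever $G=o(n-p)$. Nothing is assumed about $R$, the community sizes or the condition number of the covariance matrix. In units of standard errors, the estimator lies within order $\sqrt{G/(n-p)}$ of the efficient linear term. A matching lower bound shows that this rate is optimal and that $G=o(n-p)$ is necessary for any estimator. Maximum likelihood itself is uniformly efficient if and only if $G^3+p^2R=o(n)$. Finally, we give a finite-sample normal approximation for Wald statistics of all regression and dependence parameters.

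## 1 Introduction

Metabolomic, proteomic and imaging studies record many correlated features on each participant, and these features frequently group into interconnected communities. Yang et al. (2024) build this pattern into the *Multivariate Autoregressive regression model with Uniform-block Dependence* (MAUD), which has one dependence parameter for each community and each pair of communities. Building on Magnus (1978), their Theorems 1–3 give the exact law of the least-squares coefficients and state that the maximum likelihood (ML) estimator of the dependence parameters is consistent, asymptotically normal and efficient. The dimensions are held fixed, and $n$ must exceed the number $G(G+1)/2$ of dependence parameters. This leaves open the high-dimensional setting that motivates the model.

Two lines of work address growing dimension. The first studies spatial autoregressions of increasing order (Gupta and Robinson, 2018; Gupta, 2023). It assumes a uniformly bounded inverse of the autoregressive operator, and in Gupta (2023) the cube of the number of dependence parameters must be negligible relative to the sample size. The second reduces the bias of smooth functionals of an unrestricted $d\times d$ covariance matrix. Koltchinskii (2021) obtains efficiency for $d\le n^\alpha$ with $\alpha<1$, for spectra in a fixed interval and contrasts of bounded nuclear norm. Chang and Kuchibhotla (2026) reach $d\log^2(en)=o(n)$ for analytic functionals with controlled derivatives, without requiring normality.

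These general results do not settle the question for the MAUD. Strong dependence makes its covariance matrix arbitrarily ill-conditioned. Natural contrasts, such as total within-community dependence, have unbounded nuclear norm after standardization. The model is also a curved subfamily of the uniform-block covariance model, so an estimator that is efficient in the larger model need not be efficient in the MAUD.

We make three contributions, all on the stable region defined in Section 2.1. First, we construct an estimator that is uniformly efficient when $G=o(n-p)$, with no logarithmic loss and no restriction on the spectrum or the contrast. The number of dependence parameters may therefore be nearly as large as $n^2$. Second, we prove that no estimator improves on this range or on our remainder rate. Third, we find the exact, much smaller, range in which ML is uniformly efficient.

Several ingredients are borrowed. Rescaling a sample resolvent to remove its bias is the idea of G-estimation (Girko, 1995; Mestre, 2008); see also Zhang and Pilanci (2023). Cross-fitting goes back at least to Schick (1986), and Koltchinskii (2021) controls Taylor remainders by Gaussian concentration. The main new step is Lemma 2, which bounds the remainder of a corrected inverse square root in every direction with a constant free of the spectrum.

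Section 2.1 recalls the model, and Section 2.2 describes its information. Section 2.3 presents the estimator and the three theorems, and Section 2.4 treats Wald inference. Section 3 discusses the scope of the results. All proofs are in the Supplementary Material that follows the references.

## 2 Methodology

### 2.1 The autoregressive model and its stable region

The $R$ features are divided into $G$ known communities of sizes $L_g\ge2$, and we put $d_g=L_g-1$. For $\gamma=(\gamma_{gg'})_{g\le g'}\in\mathbb R^{G(G+1)/2}$, let $\Upsilon(\gamma)$ be the symmetric $R\times R$ matrix with zero diagonal whose entry for two distinct features in communities $g$ and $g'$ is $\gamma_{gg'}$. With unit error variances, as in the theorems of Yang et al. (2024), the MAUD is

$$
y_i\sim N(\mathfrak Bx_i,\Sigma)\ \text{ independently for } i=1,\dots,n,\qquad \Sigma=K^{-2},\qquad K=K(\gamma)=I-\Upsilon(\gamma).
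$$

The covariates $x_i\in\mathbb R^p$ are fixed, $V_x=\sum_ix_ix_i^\top$ is invertible, and $\nu=n-p\ge1$. We write $\beta=\operatorname{vec}(\mathfrak B^\top)$. The dependence parameters range over the *stable region*

$$
\Theta=\{\gamma:K(\gamma)\succ0\}.
$$

This is the customary parameter space of a simultaneous autoregression: the connected component, containing $\gamma=0$, of the set where $K$ is invertible. We allow $\gamma$ to approach its boundary at any speed.

The least-squares estimator satisfies $\hat\beta\sim N(\beta,\Sigma\otimes V_x^{-1})$. Expressing the residuals in a fixed orthonormal basis of the residual space gives independent vectors $z_1,\dots,z_\nu\sim N(0,\Sigma)$, which are independent of $\hat\beta$.

### 2.2 Representing dependence and information

Let $U$ be the $R\times G$ matrix whose columns are the community indicators scaled to unit length. Let $P_g$ be the rank-$d_g$ projection onto the vectors that are supported on community $g$ and sum to zero. The space $\mathcal U$ of uniform-block matrices consists of

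$$
[H_0;h]=UH_0U^\top+\sum_gh_gP_g,\qquad H_0=H_0^\top\in\mathbb R^{G\times G},\quad h\in\mathbb R^G .
$$

This is the canonical form of Archakov and Hansen (2024). Matrix functions act separately on $H_0$ and on each $h_g$. In this notation $K=[M;a]$, where

$$
M_{gg}=1-d_g\gamma_{gg},\qquad M_{gg'}=-\sqrt{L_gL_{g'}}\,\gamma_{gg'}\ \ (g\ne g'),\qquad a_g=1+\gamma_{gg}.
$$

A positive definite $[M;a]$ arises from some $\gamma\in\Theta$ exactly when

$$
M_{gg}+d_ga_g=L_g,\qquad g=1,\dots,G. \tag{1}
$$

Yang et al. (2024) do not impose stability, but invertibility of $K$ alone is not enough for efficient estimation. For $G=2$ and $L_1=L_2=2$, both values $(\gamma_{11},\gamma_{12},\gamma_{22})=(1,\pm1,1)$ give $\Sigma=I/4$, so $\gamma$ is not identified on the set where $K$ is invertible.

The residuals enter the likelihood through

$$
S=[S_0;s],\qquad S_0=\frac1\nu\sum_{i=1}^\nu U^\top z_iz_i^\top U,\qquad s_g=\frac1{\nu d_g}\sum_{i=1}^\nu\|P_gz_i\|^2 . \tag{2}
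$$

For a positive definite $A\in\mathcal U$, define an inner product on $\mathcal U$ and its Gram matrix by

$$
\langle H,H'\rangle_A=\operatorname{tr}(AHH')+\operatorname{tr}(A^{1/2}HA^{1/2}H'),\qquad \Psi(A)_{jk}=\nu\langle\Upsilon(e_j),\Upsilon(e_k)\rangle_A ,
$$

where the $e_j$ are coordinate vectors. Write $\|H\|_A^2=\langle H,H\rangle_A$.

**Proposition 1 (information and its monotonicity).** *For $\gamma\in\Theta$, the Fisher information about $\gamma$ in the residuals is $\Psi=\Psi(\Sigma)$. It is positive definite, and $(\Psi^{-1})_{jj}\le1/(2\nu)$ for every $j$. If $t_1A\preceq A'\preceq t_2A$ with $t_1>0$, then $t_1\|H\|_A^2\le\|H\|_{A'}^2\le t_2\|H\|_A^2$ for all $H\in\mathcal U$.*

The last statement is of the kind familiar from the theory of monotone metrics (Petz, 1996). The matrix $\Psi$ is the information matrix of Yang et al. (2024, Theorem 3) with $n$ replaced by $\nu$, so the two are asymptotically equivalent when $p=o(n)$.

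Let $u$ be the score of the residuals at the true parameter, and put

$$
\gamma^\circ=\gamma+\Psi^{-1}u,\qquad \operatorname{se}(c)=(c^\top\Psi^{-1}c)^{1/2}.
$$

The *efficient linear term* $\gamma^\circ$ has mean $\gamma$ and covariance $\Psi^{-1}$. It depends on the unknown parameter and serves as our benchmark.

All limits are taken along sequences of designs with $\nu\to\infty$, in which $p$, $G$ and the $L_g$ may vary freely. We call an estimator $\tilde\gamma$ *uniformly efficient* if

$$
\sup_{\beta,\ \gamma\in\Theta,\ c\ne0}\ \sup_{x\in\mathbb R}\left|P\left\{\frac{c^\top(\tilde\gamma-\gamma)}{\operatorname{se}(c)}\le x\right\}-\Phi(x)\right|\to0 ,
$$

where $\Phi$ is the standard normal distribution function.

### 2.3 Estimating the dependence parameters

***Estimation by a corrected square root.*** On $\Theta$ we have $K=\Sigma^{-1/2}$. We first estimate this matrix without the constraints (1), and then impose them.

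Suppose that $S$ is computed as in (2) from $m\ge2G$ residual vectors. For $t>0$, let $\alpha_t$ be the solution in $[1,m/(m-G)]$ of

$$
1-\frac1\alpha=\frac1m\operatorname{tr}\{\alpha S_0(\alpha S_0+tI)^{-1}\}. \tag{3}
$$

It exists and is unique, as shown in the proof of Lemma 2. Define

$$
\bar K=[\bar M;(s_g^{-1/2})_g],\qquad \bar M=\frac1\pi\int_0^\infty(\alpha_tS_0+tI)^{-1}\frac{dt}{\sqrt t}. \tag{4}
$$

Taking $\alpha_t\equiv1$ would give the plug-in estimator $S^{-1/2}$.

Now split the residual vectors into two parts of sizes $m_1=\lfloor\nu/2\rfloor$ and $m_2=\lceil\nu/2\rceil$, and compute $S^{(j)}$ and $\bar K^{(j)}$ from part $j$. Our estimator is

$$
\check\gamma=\frac{m_1}\nu\check\gamma^{(1)}+\frac{m_2}\nu\check\gamma^{(2)},\qquad
\check\gamma^{(j)}=\operatorname*{argmin}_{\gamma'\in\mathbb R^{G(G+1)/2}}\|K(\gamma')-\bar K^{(j)}\|_{S^{(3-j)}} . \tag{5}
$$

There is no tuning parameter. The matrix $\bar M$ has the eigenvectors of $S_0$, so (4) requires only scalar integrals, and (5) is a linear least-squares problem.

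**Theorem 1 (finite-sample properties of $\check\gamma$).** *There are absolute constants $C$ and $\nu_0$ such that the following bounds hold whenever $\nu\ge\max(4G,\nu_0)$, for all community sizes, all $\beta$, all $\gamma\in\Theta$ and all $c$:*

$$
\mathbb E\{c^\top(\check\gamma-\gamma^\circ)\}^2\le C\,\frac G\nu\,\operatorname{se}(c)^2, \tag{6}
$$

$$
\mathbb E\|K^{-1/2}K(\check\gamma)K^{-1/2}-I\|^2\le C\,\frac G\nu, \tag{7}
$$

*where $\|\cdot\|$ is the operator norm.*

By (6), the mean squared error of every contrast is $\{1+O(\sqrt{G/\nu})\}\operatorname{se}(c)^2$. By (7), $\check\gamma\in\Theta$ with probability at least $1-CG/\nu$. The next result shows that (6) is optimal already for a single between-community parameter.

**Theorem 2 (the limit of efficient estimation).** *There is an absolute constant $\kappa>0$ with the following property. For every design with $G\ge3$, every estimator $\tilde\gamma$, and the contrast $c^\top\gamma=\gamma_{12}$,*

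$$
\sup_{\beta,\ \gamma\in\Theta}P\left\{|c^\top(\tilde\gamma-\gamma^\circ)|\ge\kappa\sqrt{\min(G/\nu,1)}\,\operatorname{se}(c)\right\}\ge\kappa . \tag{8}
$$

*A uniformly efficient estimator exists if and only if $G=o(n-p)$, and in that case $\check\gamma$ is one.*

***Estimation by maximum likelihood.*** The estimator $\hat\gamma$ of Yang et al. (2024), taken over $\Theta$, maximizes $f_b(K(\gamma'))$, where

$$
f_b(K')=\log\det K'-\frac b2\operatorname{tr}(SK'^2)
$$

and $b=\nu/n$. The choice $b=1$ gives restricted maximum likelihood (REML). Rayas, Anguluri and Dasarathy (2022) exploit the concavity of a criterion of this form in a sparse network model.

**Theorem 3 (the exact range of $\hat\gamma$).** *For every $n>p$, the ML and REML estimators over $\Theta$ exist and are unique. ML is uniformly efficient if and only if*

$$
G^3+p^2R=o(n).
$$

*REML is uniformly efficient if and only if $G^3=o(n-p)$.*

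The term $p^2R$ is an incidental-parameter effect in the sense of Neyman and Scott (1948), and REML removes it. The term $G^3$ comes from the nonlinearity of the inverse square root, and (4) removes it.

### 2.4 Conducting inference about all parameters

Let $\theta=(\beta^\top,\gamma^\top)^\top$ and $\check\theta=(\hat\beta^\top,\check\gamma^\top)^\top$. With $S$ computed from all residuals, we estimate the covariance of $\check\theta$ by the block-diagonal matrix

$$
\hat V=\operatorname{Bdiag}\{S\otimes V_x^{-1},\ \Psi(S)^{-1}\}.
$$

**Corollary 1 (Wald statistics).** *If $\nu\ge\max(4G,\nu_0)$, then for an absolute constant $C$,*

$$
\sup_{\beta,\ \gamma\in\Theta,\ c\ne0}\ \sup_x\left|P\left\{\frac{c^\top(\check\theta-\theta)}{(c^\top\hat Vc)^{1/2}}\le x\right\}-\Phi(x)\right|\le C\left(\frac G\nu\right)^{1/3}.
$$

Thus Wald tests and intervals for a regression coefficient, a dependence parameter or any prespecified linear combination have asymptotically correct level when $G=o(n-p)$, however many features are measured.

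## 3 Discussion

On the stable region, the feasibility of efficient inference in the MAUD depends only on the ratio of the number of communities to the residual degrees of freedom. For fixed $p$, ML accommodates at most $o(n^{2/3})$ dependence parameters and $o(n)$ features. The estimator (5) accommodates $o(n^2)$ dependence parameters and any number of features, and no estimator goes further. The proof of (6) also applies under linear restrictions on $\gamma$, such as a known list of unconnected pairs of communities, with (5) and $\Psi$ restricted accordingly.

The necessity statements concern the worst case over $\Theta$. Theorem 2 uses well-conditioned parameter values, whereas Theorem 3 uses values near the boundary. ML may behave better at a particular parameter value.

Like the theorems of Yang et al. (2024), ours assume Gaussian errors of unit variance and a known partition. We make no claim about unstable parameter values, which include those in their simulation of $\hat\gamma$. The constants have not been optimized, and we report no numerical experiments.

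## References

Archakov, I. and Hansen, P. R. (2024). A canonical representation of block matrices with applications to covariance and correlation matrices. *Review of Economics and Statistics* 106. arXiv:2012.02698.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366.

Girko, V. L. (1995). *Statistical Analysis of Observations of Increasing Dimension.* Kluwer.

Gupta, A. (2023). Efficient closed-form estimation of large spatial autoregressions. *Journal of Econometrics* 232. arXiv:2008.12395.

Gupta, A. and Robinson, P. M. (2018). Pseudo maximum likelihood estimation of spatial autoregressive models with increasing dimension. *Journal of Econometrics* 202, 92–107.

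Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 14, 323–330.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53, 217–288.

Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. *Journal of the European Mathematical Society* 23, 765–843.

Magnus, J. R. (1978). Maximum likelihood estimation of the GLS model with unknown parameters in the disturbance covariance matrix. *Journal of Econometrics* 7, 281–312.

Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Transactions on Information Theory* 54, 5113–5129.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

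Petz, D. (1996). Monotone metrics on matrix spaces. *Linear Algebra and its Applications* 244, 81–96.

Rayas, A., Anguluri, R. and Dasarathy, G. (2022). Learning the structure of large networked systems obeying conservation laws. *Advances in Neural Information Processing Systems* 35.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics* 14, 1139–1151.

Yang, Y., Chen, C., Lee, H., Wang, M. and Chen, S. (2024). Modeling multivariate outcomes with dependence structures of interconnected modules: evaluating the effect of alcohol intake on plasma metabolomics. arXiv:2404.10884.

Zhang, F. and Pilanci, M. (2023). Optimal shrinkage for distributed second-order optimization. *International Conference on Machine Learning.* arXiv:2402.01956.

---

# Supplementary Material

## A DEFINITIONS AND BASIC PROPERTIES

The letter $C$ denotes absolute constants. We write $\langle H,H'\rangle=\operatorname{tr}(HH')$ for symmetric matrices, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Put

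$$
N=K^{-1},\qquad W=KSK=[W_0;w],\qquad \mathcal DH=NH+HN,\qquad |H|_K=\|N^{1/2}HN^{1/2}\|.
$$

The map $\mathcal D$ is self-adjoint and positive definite on $\mathcal U$. Since $\operatorname{tr}(NHNH)\le\operatorname{tr}(N^2H^2)$,

$$
\|\mathcal DH\|_F^2=2\|H\|_\Sigma^2\ge4|H|_K^2 . \tag{A.1}
$$

Suppose $S$ is based on $m$ residual vectors. Then $W_0=ZZ^\top/m$ for a $G\times m$ standard Gaussian matrix $Z$, and $md_gw_g\sim\chi^2_{md_g}$, all independently. For $X\in\mathcal U$, the variable $\langle X,W\rangle$ is the average of the quadratic forms $(Kz_i)^\top X(Kz_i)$ in standard Gaussian vectors. Hence

$$
\mathbb E\langle X,W-I\rangle=0,\qquad \mathbb E\langle X,W-I\rangle^2=2\|X\|_F^2/m . \tag{A.2}
$$

Let $\mathcal V=\{\mathcal D\Upsilon(\gamma'):\gamma'\in\mathbb R^{G(G+1)/2}\}$. This subspace has codimension $G$ in $\mathcal U$. Let $\mathcal P$ be the orthogonal projection of $\mathcal U$ onto it.

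**Proof of Proposition 1.** The gradient of $f_b$ at $K$ is $-\frac12\mathcal D(bW-I)$. The residual log-likelihood is $\nu f_1$ up to a constant, so

$$
u_j=\tfrac\nu2\langle\mathcal D\Upsilon(e_j),W-I\rangle .
$$

By (A.1) and (A.2), $\operatorname{cov}(u)=\Psi$.

Since $K$ has unit diagonal, each entry of $H$ is at most $|H|_K$ in absolute value. Thus (A.1) gives $(\gamma_j')^2\le\gamma'^\top\Psi\gamma'/(2\nu)$ for every vector $\gamma'$. This proves positive definiteness and the bound on $(\Psi^{-1})_{jj}$.

Finally, the square root is operator monotone, and $\operatorname{tr}(BHB'H)$ is increasing in each of $B,B'\succeq0$. So $\|H\|_A^2$ is increasing in $A$. It is also homogeneous of degree one in $A$. ∎

The formula for $u$ shows that $\mathcal D\Upsilon(\gamma^\circ-\gamma)=\mathcal P(W-I)$. Each contrast $c$ has a unique *representer* $X\in\mathcal V$ such that $c^\top\gamma'=\langle X,\mathcal D\Upsilon(\gamma')\rangle$ for all $\gamma'$. It satisfies

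$$
c^\top(\gamma'-\gamma)=-\langle X,\mathcal D\{K(\gamma')-K\}\rangle,\quad
c^\top(\gamma^\circ-\gamma)=\langle X,W-I\rangle,\quad
\operatorname{se}(c)^2=\frac2\nu\|X\|_F^2 . \tag{A.3}
$$

A standardized Gaussian quadratic form has fourth moment at most 15. The Berry–Esseen theorem therefore gives

$$
\sup_x|P\{c^\top(\gamma^\circ-\gamma)\le x\operatorname{se}(c)\}-\Phi(x)|\le C\nu^{-1/2}. \tag{A.4}
$$

**Lemma 1 (moments).** *Let $\eta=\sqrt{G/m}$ and $\zeta=2+\|W\|+\|W^{-1}\|+\|W-I\|/\eta$. For each $q\ge2$ there are constants $m_q$ and $C_q$ such that $\|\zeta\|_q\le C_q$ whenever $m\ge\max(2G,m_q)$.*

**Proof.** With probability at least $1-2e^{-x^2/2}$, all singular values of $Z$ lie within $\sqrt G+x$ of $\sqrt m$ (Davidson and Szarek, 2001, Theorem II.13). This controls $\|W_0-I\|/\eta$. Also

$$
\mathbb E\max_g|w_g-1|^q\le C_qGm^{-q/2}\le C_q\eta^q .
$$

For $m-G\ge4$ and $x\ge1$, Halko, Martinsson and Tropp (2011, Proposition 10.4) give

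$$
P\{\|W_0^{-1}\|^{1/2}\ge emx/(m-G+1)\}\le x^{-(m-G+1)} .
$$

The Chernoff bound gives $P(w_g^{-1/2}\ge ex)\le x^{-m}$, and $Gx^{-m}\le x^{-m/2}$ for $x\ge2$. These tails control $\|W^{-1}\|$ once $m$ is large in terms of $q$. ∎

We write $Y=\mathcal O(x)$ if $\|Y\|\le C\zeta^Cx$ holds pointwise. For gradients the norm is the Frobenius norm. Only finitely many fixed powers of $\zeta$ occur below, and we choose $\nu_0$ so that Lemma 1 covers them all when $m\ge\lfloor\nu_0/2\rfloor$.

For a smooth function $f(W_0)$ with symmetric gradient $\nabla f$, the gradient in $Z$ is $2(\nabla f)Z/m$. The Gaussian Poincaré inequality in $L^2$ and $L^4$ thus yields

$$
\|f-\mathbb Ef\|_q\le Cm^{-1/2}\big\|\,\zeta^{1/2}\|\nabla f\|_F\big\|_q,\qquad q=2,4. \tag{A.5}
$$

## B PROPERTIES OF THE CORRECTED SQUARE ROOT

**Lemma 2 (remainder in every direction).** *Let $m\ge\max(2G,\lfloor\nu_0/2\rfloor)$ and $\Xi=\mathcal D(\bar K-K)+W-I$. For every fixed $X\in\mathcal U$,*

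$$
\mathbb E\langle X,\Xi\rangle^2\le C\,\frac G{m^2}\|X\|_F^2 .
$$

**Proof.** Define

$$
\varphi(w)=w^{-1/2}-1+\frac{w-1}2=\frac{(w-1)^2(\sqrt w+2)}{2\sqrt w(\sqrt w+1)^2}. \tag{B.1}
$$

The scalar components of $\Xi$ are $2\varphi(w_g)$. Since $0\le\varphi(w)\le w^{-1/2}(w-1)^2$, we have $\|\varphi(w_g)\|_2\le C/(md_g)$. If $X=[X_0;h]$, their contribution $2\sum_gd_gh_g\varphi(w_g)$ has $L^2$ norm at most $C\sum_g|h_g|/m\le C\sqrt G\|X\|_F/m$.

It remains to treat the $G\times G$ component. For the rest of this proof, $W$, $N$, $X$ and $\Xi$ denote the $G\times G$ components. The map $S_0\mapsto\bar M$ is orthogonally equivariant and the law of $W$ is orthogonally invariant. We may therefore assume that $N=\operatorname{diag}(\sigma_1,\dots,\sigma_G)$.

*Step 1: each entry is an average.* For $t>0$ and $1\le\alpha\le m/(m-G)\le1+2\eta^2$, set

$$
\Lambda=tN^{-2},\quad \Gamma=(I+\Lambda)^{-1},\quad E=\alpha W-I,\quad F=(\alpha W+\Lambda)^{-1},\quad J=F\Gamma^{-1}=I-FE .
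$$

Because $\|F\|\le\|W^{-1}\|$, we have

$$
F=\mathcal O(1),\qquad E=\mathcal O(\eta),\qquad J-I=\mathcal O(\eta),
$$

uniformly in $t$, $\alpha$ and $N$.

The resolvent identity gives $F=\Gamma-\Gamma A\Gamma$, where $A=E-EFE=EJ$. Put $B(t,\alpha)=W-I-A$. Differentiating $A=\Gamma^{-1}-\Gamma^{-1}F\Gamma^{-1}$ in $W$ at fixed $\alpha$, and in $\alpha$ at fixed $W$, gives

$$
dB=dW-\alpha J^\top(dW)J,\qquad dJ=-\alpha F(dW)J,\qquad \partial_\alpha B=-J^\top WJ . \tag{B.2}
$$

Now $(\alpha S_0+tI)^{-1}=N^{-1}FN^{-1}$ and $N^{-1}\Gamma N^{-1}=(N^2+tI)^{-1}$. The latter integrates against $dt/(\pi\sqrt t)$ to $M$. Also $N^{-1}\Gamma=\operatorname{diag}\{\sigma_i/(\sigma_i^2+t)\}$. Substituting in (4), we obtain

$$
\Xi_{ij}=\int_0^\infty B_{ij}(t,\alpha_t)\,\mu_{ij}(dt),\qquad
\mu_{ij}(dt)=\frac{\sigma_i\sigma_j(\sigma_i+\sigma_j)\,dt}{\pi\sqrt t\,(\sigma_i^2+t)(\sigma_j^2+t)} . \tag{B.3}
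$$

Each $\mu_{ij}$ has total mass one, as the substitution $t=x^2$ shows. Bounds that are uniform in $t$ therefore pass to $\Xi$ with no dependence on the spectrum.

*Step 2: freezing $\alpha_t$.* Equation (3) is equivalent to $\chi(\alpha)=0$, where

$$
\chi(\alpha)=\alpha-1-\frac{\alpha^2}m\operatorname{tr}(WF).
$$

Let $\lambda_i\in[0,1)$ be the eigenvalues of $\alpha WF$, which is similar to $\alpha S_0(\alpha S_0+tI)^{-1}$. Then

$$
\partial_\alpha\chi=1-\frac1m\sum_i\lambda_i(2-\lambda_i)\in[1/2,1].
$$

Since $\chi(1)\le0\le\chi(m/(m-G))$, the root $\alpha_t$ exists and is unique. It is smooth in $Z$ by the implicit function theorem.

The gradient in $W$ of $\operatorname{tr}(\alpha WF)=G-\operatorname{tr}(\Lambda F)$ is $\alpha F\Lambda F$, and $0\preceq F\Lambda F\preceq F$. Hence $\nabla\alpha_t=\mathcal O(\sqrt G/m)$. With $\bar\alpha_t=\mathbb E\alpha_t$, inequality (A.5) gives

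$$
\|\alpha_t-\bar\alpha_t\|_4\le C\eta/m\le C/m . \tag{B.4}
$$

*Step 3: the mean.* Fix $t$ and take $\alpha=\bar\alpha_t$. The matrix $F$ is smooth and bounded as a function of $Z$. Gaussian integration by parts in $(WF)_{ij}=m^{-1}\sum_{k,l}Z_{il}Z_{kl}F_{kj}$, with respect to $Z_{il}$, gives

$$
\mathbb E(WF)=\mathbb EF-\frac\alpha m\,\mathbb E\{FWF+\operatorname{tr}(WF)F\}.
$$

Multiply on the right by $\alpha\Gamma^{-1}$ and subtract $\mathbb EJ$. This yields

$$
\mathbb EA=\mathbb E\{\chi(\bar\alpha_t)J\}-\frac{\alpha^2}m\mathbb E(FWJ).
$$

We have $|\chi(\bar\alpha_t)|\le|\bar\alpha_t-\alpha_t|$ and $\mathbb E(W-I)=0$. So (B.4) implies $\|\mathbb EB(t,\bar\alpha_t)\|\le C/m$.

Let $B^c(t)=B(t,\bar\alpha_t)-\mathbb EB(t,\bar\alpha_t)$. Using $\partial_\alpha B=\mathcal O(1)$ and (B.4) once more,

$$
\|B_{ij}(t,\alpha_t)-B^c_{ij}(t)\|_2\le C/m\qquad\text{for all }i,j,t. \tag{B.5}
$$

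*Step 4: off-diagonal entries.* By (B.2), $\nabla B^c_{ij}$ is the symmetric part of $e_ie_j^\top-\bar\alpha_t(Je_i)(Je_j)^\top$, which is $\mathcal O(\eta)$. Then (A.5), (B.5) and Minkowski's inequality in (B.3) give $\|\Xi_{ij}\|_2\le C\sqrt G/m$.

Let $O$ be a diagonal matrix of signs. Replacing $Z$ by $OZ$ preserves its law, leaves every $\alpha_t$ unchanged, and replaces $\Xi$ by $O\Xi O$. The variables $\Xi_{ij}$ with $i<j$ are therefore pairwise orthogonal in $L^2$, and

$$
\mathbb E\Big(\sum_{i\ne j}X_{ij}\Xi_{ij}\Big)^2=4\sum_{i<j}X_{ij}^2\,\mathbb E\Xi_{ij}^2\le CG\|X\|_F^2/m^2 .
$$

*Step 5: diagonal entries.* Put $x_i=X_{ii}$, and assume by scaling that $\sum_ix_i^2=1$. By (B.3), $\sum_ix_i\Xi_{ii}$ is the average of $\sum_ix_iB_{ii}(t_i,\alpha_{t_i})$ under the product measure $\prod_i\mu_{ii}(dt_i)$. In view of (B.5) and $\sum_i|x_i|\le\sqrt G$, it suffices to show that

$$
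f=\sum_ix_iB_{ii}^c(t_i)\quad\text{satisfies}\quad \mathbb Ef^2\le CG/m^2
$$

for all fixed $t_1,\dots,t_G$.

Write $\bar\alpha_i=\bar\alpha_{t_i}$, and let $\delta_i=(I-J)e_i$ with $J$ evaluated at $(t_i,\bar\alpha_i)$. Then $\delta_i=\mathcal O(\eta)$, and (B.2) gives

$$
\nabla f=\sum_ix_i(1-\bar\alpha_i)e_ie_i^\top+\sum_ix_i\bar\alpha_i(\delta_ie_i^\top+e_i\delta_i^\top)-\sum_ix_i\bar\alpha_i\delta_i\delta_i^\top .
$$

The first two sums have Frobenius norm $\mathcal O(\eta)$, because the $e_i$ are orthonormal. The squared norm of the third is at most

$$
\mathcal O(\eta^4)+4\sum_{i\ne j}|x_ix_j|(\delta_i^\top\delta_j)^2 .
$$

The replacement of $Z$ by $OZ$ multiplies $\delta_i^\top\delta_j$ by $O_{ii}O_{jj}$, so this variable has mean zero when $i\ne j$. Its gradient is $\mathcal O(\eta)$, by the formula for $dJ$. Thus (A.5) gives $\|\delta_i^\top\delta_j\|_4\le C\eta/\sqrt m$. By the Cauchy–Schwarz inequality,

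$$
\mathbb E(\zeta\|\nabla f\|_F^2)\le C\eta^2+CG\eta^2/m\le C\eta^2 .
$$

A last application of (A.5) gives $\mathbb Ef^2\le C\eta^2/m=CG/m^2$. ∎

## C PROOFS OF THE MAIN RESULTS

**Proof of Theorem 1.** Fix $j$ and write $m=m_j$. Let $W'=KS^{(3-j)}K$ refer to the other part of the sample. Define a self-adjoint map $\mathcal A$ on $\mathcal U$ by

$$
\langle\mathcal DH,\mathcal A\mathcal DH'\rangle=2\langle H,H'\rangle_{S^{(3-j)}} .
$$

By Proposition 1 and (A.1), its spectrum lies between the extreme eigenvalues of $W'$.

Let $\hat{\mathcal P}$ be the projection onto $\mathcal V$ that is orthogonal for $\langle\cdot,\mathcal A\,\cdot\rangle$. The normal equations $\mathcal P\mathcal A(I-\hat{\mathcal P})=0$ give

$$
\mathcal P\mathcal A(\hat{\mathcal P}-\mathcal P)=\mathcal P(\mathcal A-I)(I-\mathcal P).
$$

Hence $\|\hat{\mathcal P}-\mathcal P\|\le\|W'^{-1}\|\,\|W'-I\|$, and Lemma 1 yields

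$$
\mathbb E\|\hat{\mathcal P}-\mathcal P\|^2\le CG/\nu,\qquad \mathbb E\|\hat{\mathcal P}\|^2\le C . \tag{C.1}
$$

Put $Y=\mathcal D(\bar K^{(j)}-K)=\Xi^{(j)}-(W^{(j)}-I)$. Definition (5) says that $\mathcal D\{K(\check\gamma^{(j)})-K\}=\hat{\mathcal P}Y$. If $X$ is the representer of $c$, then (A.3) gives

$$
c^\top(\check\gamma^{(j)}-\gamma)-\langle X,W^{(j)}-I\rangle
=\langle(\hat{\mathcal P}-\mathcal P)^*X,\,W^{(j)}-I\rangle-\langle\hat{\mathcal P}^*X,\,\Xi^{(j)}\rangle .
$$

The map $\hat{\mathcal P}$ is independent of part $j$. Conditioning on it and applying (A.2), Lemma 2 and (C.1), we find that each term on the right has second moment at most $CG\|X\|_F^2/\nu^2$. Averaging over $j$ with weights $m_j/\nu$ and using (A.3) proves (6).

For (7), the bounds $1\le\alpha_t\le1+2\eta^2$ give

$$
(1+2\eta^2)^{-1/2}(S^{(j)})^{-1/2}\preceq\bar K^{(j)}\preceq(S^{(j)})^{-1/2}.
$$

By operator monotonicity of the square root, $|\bar K^{(j)}-K|_K=\mathcal O(\eta)$. Next,

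$$
\mathcal D\{K(\check\gamma^{(j)})-\bar K^{(j)}\}=(\hat{\mathcal P}-I)(I-\mathcal P)Y .
$$

The projection $I-\mathcal P$ has rank $G$. Summing (A.2) and Lemma 2 over an orthonormal basis of its range gives $\mathbb E\|(I-\mathcal P)Y\|_F^2\le CG/m$. By independence, (C.1) and (A.1),

$$
\mathbb E|K(\check\gamma^{(j)})-\bar K^{(j)}|_K^2\le CG/\nu .
$$

The triangle inequality gives (7). ∎

The necessity statements use a triangular-array version of an argument of Hájek (1970).

**Lemma 3 (efficiency forces linearity).** *Let $\nu\to\infty$, and let $\tilde\gamma$ be a possibly randomized function of the residuals. Fix sequences $\gamma\in\Theta$ and $c\ne0$. Suppose that, under every sequence $\gamma'\in\Theta$ with $\|K\Sigma(\gamma')K-I\|\to0$, the error $c^\top(\tilde\gamma-\gamma')$ divided by the value of $\operatorname{se}(c)$ at $\gamma'$ converges in law to $N(0,1)$. Then $c^\top(\tilde\gamma-\gamma^\circ)/\operatorname{se}(c)\to0$ in probability under $\gamma$.*

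**Proof.** Scale $c$ so that its representer has $\|X\|_F=1$. Put $H=\mathcal D^{-1}X$ and $\varsigma=\operatorname{se}(c)=\sqrt{2/\nu}$. Let

$$
T=c^\top(\tilde\gamma-\gamma)/\varsigma,\qquad T^\circ=\langle X,W-I\rangle/\varsigma .
$$

For a fixed real $h$, define $\gamma_h$ by $K(\gamma_h)=K-h\varsigma H$. By (A.1), $\gamma_h\in\Theta$ for large $\nu$, and by (A.3), $c^\top(\gamma_h-\gamma)=h\varsigma$. Moreover

$$
NK(\gamma_h)^2N=I+\Delta,\qquad \Delta=-h\varsigma X+h^2\varsigma^2NH^2N,\qquad \|NH^2N\|_F\le1/2 .
$$

So the hypothesis applies to $\gamma_h$, and by Proposition 1 the ratio of the standard errors at $\gamma_h$ and $\gamma$ tends to one. Hence $T$ converges in law to $N(h,1)$ under $\gamma_h$.

Under $\gamma$, the log-likelihood ratio of the residuals is

$$
\tfrac\nu2\{\log\det(I+\Delta)-\langle\Delta,W\rangle\}=hT^\circ-h^2/2+o_P(1).
$$

Let $(T_\infty,T_\infty^\circ)$ be a subsequential limit in law of $(T,T^\circ)$ under $\gamma$. Both margins are standard normal. Le Cam's third lemma gives

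$$
\mathbb E\{T_\infty\exp(hT^\circ_\infty-h^2/2)\}=h\qquad\text{for all }h.
$$

Differentiating at $h=0$ gives $\mathbb E(T_\infty T_\infty^\circ)=1$. Therefore $T_\infty=T_\infty^\circ$ almost surely. ∎

**Proof of Theorem 2.** If $G=o(\nu)$, then (6) and (A.4) show that $\check\gamma$ is uniformly efficient. We now prove (8) and the converse.

*Step 1: removing $\beta$.* Suppose $\|\Sigma\|\le2$, and draw the columns of $\mathfrak BV_x^{1/2}$ independently from $N(0,2I-\Sigma)$. The columns of $\hat{\mathfrak B}V_x^{1/2}$ are then independent $N(0,2I)$ vectors, independent of $z=(z_1,\dots,z_\nu)$, whatever the value of $\gamma$. The data are a function of $(\hat{\mathfrak B},z)$. After this averaging over $\beta$, any estimator becomes a randomized function of $z$ on the set $\{\gamma\in\Theta:\|\Sigma\|\le2\}$. It suffices to consider such functions on this set.

*Step 2: a family of parameters.* Let $k=\min(G-2,\nu)$, so that $k\ge\min(G,\nu)/3$. For signs $\xi=(\xi_3,\dots,\xi_{k+2})$ put

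$$
v=\frac1{4\sqrt\nu}\sum_j\xi_je_j,\qquad r=\|v\|\le\frac14,\qquad \Omega_\xi=I_G+e_2v^\top+ve_2^\top,\qquad M=\Omega_\xi^{1/2}.
$$

Changing $\xi$ conjugates $M$ by a diagonal sign matrix. So the diagonal and the determinant of $M$ do not depend on $\xi$. Also $M_{gg}^2\le(M^2)_{gg}=1$. Thus (1) defines numbers $a_g\ge1$ that do not depend on $\xi$. We obtain parameters $\gamma_\xi\in\Theta$ with $\|\Sigma\|\le4/3$, $Me_1=e_1$ and $\gamma_{12}=0$.

Rescale the contrast to $c^\top\gamma=\sqrt{L_1L_2}\,\gamma_{12}$. The matrices $[e_1y^\top+ye_1^\top;0]$ with $y\perp e_1$ are all of the form $\Upsilon(\gamma')$, and $\mathcal D$ maps this subspace onto itself. The representer of $c$ is therefore

$$
X=[\tfrac12(e_1x^\top+xe_1^\top);0],\qquad x=(I+M^{-1})^{-1}e_2,
$$

because $\mathcal DX=[\frac12(e_1e_2^\top+e_2e_1^\top);0]$. In particular $\operatorname{se}(c)\le\nu^{-1/2}$.

Write $S_{ij}$ for the entries of $S_0$, and let $q(\omega)=\omega/(1+\sqrt\omega)$. The matrix $\Omega_\xi$ has eigenvectors $e_2\pm v/r$ with eigenvalues $1\pm r$. By (A.3), the value of $c^\top\gamma^\circ$ at $\gamma_\xi$ is

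$$
\psi_\xi=e_2^\top q(\Omega_\xi)S_0e_1=q_+S_{12}+q_-\sum_jv_jS_{1j},
$$

where $q_+=\{q(1+r)+q(1-r)\}/2$ and $q_-=\{q(1+r)-q(1-r)\}/(2r)$. Neither depends on $\xi$, and $q_-\in[1/3,1]$ by the mean value theorem.

*Step 3: two posterior draws.* Give $\xi$ the uniform prior. The likelihood of $z$ depends on $\xi$ only through $\exp(-\sum_j\xi_j\tau_j)$, where $\tau_j=\sqrt\nu S_{2j}/4$. Given $z$, the signs are thus independent with variances $\operatorname{sech}^2\tau_j$.

Let $\xi'$ be a conditionally independent draw from this posterior, and set $D=\psi_\xi-\psi_{\xi'}$. The first coordinates of the vectors $U^\top z_i$ are standard normal and independent of $\xi$ and of the other coordinates. Therefore

$$
\mathbb ED^2=\frac{q_-^2}{8\nu}\sum_j\mathbb E(S_{1j}^2\operatorname{sech}^2\tau_j)=\frac{q_-^2}{8\nu^2}\sum_j\mathbb E(S_{jj}\operatorname{sech}^2\tau_j).
$$

The diagonal entries of $\Omega_\xi^{-1}$ lie in $[1,4/3]$, and its $(2,j)$ entry is $-v_j/(1-r^2)$. It follows that $\mathbb ES_{2j}^2\le2/\nu$, so $P(|\tau_j|>1)\le1/8$. The Paley–Zygmund inequality gives $P(S_{jj}\ge1/4)\ge3/16$. Hence $\mathbb ED^2\ge k/(C\nu^2)$.

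Given $\xi$ and the other coordinates, $\sum_jv_jS_{1j}$ is $N(0,v^\top S_0v/\nu)$. Its fourth moment is thus at most $Cr^4/\nu^2$. Since $(\xi',z)$ and $(\xi,z)$ have the same law, $\mathbb ED^4\le Ck^2/\nu^4$. By the Paley–Zygmund inequality again, there is an absolute $\kappa_1>0$ such that

$$
P(|D|\ge2\kappa_1\sqrt k/\nu)\ge2\kappa_1 .
$$

On this event, $c^\top\tilde\gamma$ differs from $\psi_\xi$ or from $\psi_{\xi'}$ by at least $\kappa_1\sqrt k/\nu$. These two possibilities have equal probability. So under some $\gamma_\xi$,

$$
P\{|c^\top(\tilde\gamma-\gamma^\circ)|\ge\kappa_1\sqrt{k/\nu}\,\operatorname{se}(c)\}\ge\kappa_1 . \tag{C.2}
$$

This proves (8).

Finally, suppose that $\tilde\gamma$ is uniformly efficient. Its randomized version from Step 1 satisfies the hypothesis of Lemma 3 at these parameters $\gamma_\xi$, since $4/3<2$. The conclusion of that lemma contradicts (C.2) along any subsequence on which $G/\nu$ is bounded away from zero. ∎

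**Proof of Theorem 3.** The matrices $K(\gamma')$ with $\gamma'\in\Theta$ are positive definite with unit diagonal, and they form a bounded convex set. The function $f_b$ is strictly concave there and tends to $-\infty$ at the boundary. So it has a unique maximizer, which we call $\hat\gamma$ for both values of $b$.

We show that uniform efficiency is equivalent to

$$
G^3/\nu\to0\qquad\text{and}\qquad(1-b)^2R\nu\to0 . \tag{C.3}
$$

For $b=1$ this is the stated condition. For $1-b=p/n$, both (C.3) and $G^3+p^2R=o(n)$ force $p/n\to0$, and they are then equivalent.

*Sufficiency.* Let $\mathcal L(Y)=-2f_b(K+\mathcal D^{-1}Y)$ for $Y\in\mathcal U$ with $K+\mathcal D^{-1}Y\succ0$. Its gradient at zero is $Q=bW-I$. Its minimizer over $\mathcal V$ is $\hat Y=\mathcal D\{K(\hat\gamma)-K\}$. Its second derivative in the direction $\mathcal DH$ is

$$
2\{\operatorname{tr}(K'^{-1}HK'^{-1}H)+b\operatorname{tr}(SH^2)\},\qquad K'=K+\mathcal D^{-1}Y .
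$$

Suppose $\|Q\|\le\epsilon\le1/12$. Comparison with (A.1) shows that, on the convex set $\mathcal C_\epsilon=\{Y:|\mathcal D^{-1}Y|_K\le\epsilon\}$,

$$
\|\nabla^2\mathcal L(Y)-I\|\le6\epsilon,\qquad\text{and so}\qquad\|\nabla\mathcal L(Y)-Q-Y\|_F\le6\epsilon\|Y\|_F . \tag{C.4}
$$

We have $Q=b(W-I)-(1-b)I$ and $\dim\mathcal U\le2G^2$. By Lemma 1, (A.2) and (C.3),

$$
\|Q\|=O_P(\sqrt{G/\nu}),\qquad \|Q\|_F=O_P(G/\sqrt\nu),\qquad \|(I-\mathcal P)Q\|_F=O_P(\sqrt{G/\nu}),
$$

uniformly over $\Theta$.

The unconstrained minimizer is $Y_*=\mathcal D\{(bS)^{-1/2}-K\}$. When $\|Q\|\le1/12$, it lies in $\mathcal C_{\|Q\|}$ by operator monotonicity, and (C.4) gives $\|Y_*+Q\|_F\le12\|Q\|\,\|Q\|_F$. Its distance from $\mathcal V$ is therefore

$$
\rho=\|(I-\mathcal P)Y_*\|_F=O_P(\sqrt{G/\nu}+G^{3/2}/\nu)=O_P(\sqrt{G/\nu}).
$$

Put $\epsilon=\|Q\|+\rho$, which is at most $1/12$ with probability tending to one. By (A.1), the Frobenius ball of radius $2\rho$ about $Y_*$ lies in $\mathcal C_\epsilon$, where the Hessian has spectrum in $[1/2,3/2]$. Thus $\mathcal L-\mathcal L(Y_*)$ is at most $3\rho^2/4$ at $\mathcal PY_*$, and at least $\rho^2$ on the boundary of the ball. By convexity, $\hat Y$ lies in the ball.

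Since $\mathcal P\nabla\mathcal L(\hat Y)=0$, inequality (C.4) gives

$$
\|\hat Y+\mathcal PQ\|_F\le12\epsilon\|Q\|_F=O_P(G^{3/2}/\nu).
$$

By (A.3),

$$
c^\top(\hat\gamma-\gamma^\circ)=-\langle X,\hat Y+\mathcal PQ\rangle-(1-b)\langle X,W\rangle .
$$

Dividing by $\operatorname{se}(c)$ and using $\|W\|_F\le\sqrt R\|W\|$ gives a term of order $O_P\{G^{3/2}/\sqrt\nu+(1-b)\sqrt{R\nu}\}=o_P(1)$, uniformly in $\gamma$ and $c$. Together with (A.4), this proves uniform efficiency.

*Necessity.* Suppose that $\hat\gamma$ is uniformly efficient. Then $G=o(\nu)$ by Theorem 2. By Lemma 3,

$$
\sup_{\gamma\in\Theta,\ c\ne0}P\{|c^\top(\hat\gamma-\gamma^\circ)|>x\operatorname{se}(c)\}\to0\qquad\text{for every }x>0. \tag{C.5}
$$

Take $c^\top\gamma=\sum_gd_g\gamma_{gg}$, and consider parameters with $M$ diagonal. The matrices $\mathcal D\Upsilon(e_j)$ are then mutually orthogonal, so $\Psi$ is diagonal. The one belonging to $\gamma_{gg}$ is $[2d_gM_{gg}^{-1}e_ge_g^\top;-2a_g^{-1}e_g]$. Hence

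$$
\gamma_{gg}^\circ-\gamma_{gg}=\frac{M_{gg}^{-1}(W_{0,gg}-1)-a_g^{-1}(w_g-1)}{2(d_gM_{gg}^{-2}+a_g^{-2})},\qquad
\operatorname{var}(\gamma^\circ_{gg})=\frac1{2\nu d_g(d_gM_{gg}^{-2}+a_g^{-2})}. \tag{C.6}
$$

The law of $W$ does not depend on $\gamma$. For each design we may thus hold $W$ fixed and let $\gamma$ tend to the boundary of $\Theta$. By Fatou's lemma, (C.5) also holds for the resulting almost sure limits of the standardized remainder.

We use two such limits. In each, the rescaled criterion is concave and converges locally uniformly to a strictly concave function with an interior maximum, so the maximizers converge. Write $K'=[M';a']$ for the argument of $f_b$, and $K(\hat\gamma)=[\hat M;\hat a]$.

(a) Let $M=\epsilon I$ with $\epsilon\downarrow0$, and put $M'=\epsilon V$. By (1), $a_g'/a_g\to1$ locally uniformly in $V$. Up to an additive constant, $f_b$ converges to $\log\det V-\frac b2\operatorname{tr}(W_0V^2)$. So $\hat M/\epsilon\to(bW_0)^{-1/2}$. Since $c^\top\gamma=G-\operatorname{tr}M$, (C.6) gives

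$$
\frac{c^\top(\gamma^\circ-\hat\gamma)}{\operatorname{se}(c)}\to\sqrt{\frac{2\nu}G}\operatorname{tr}\Big\{(bW_0)^{-1/2}-I+\frac{W_0-I}2\Big\}\ge\sqrt{\frac{2\nu}G}\operatorname{tr}\varphi(W_0).
$$

Because $\|W_0-I\|\to0$ in probability, (B.1) gives $\operatorname{tr}\varphi(W_0)\ge\frac14\|W_0-I\|_F^2$ with probability tending to one. The variable $\|W_0-I\|_F^2$ has mean $G(G+1)/\nu$ and $L^2$ norm at most $CG^2/\nu$. By the Paley–Zygmund inequality, it exceeds $G^2/(2\nu)$ with probability bounded away from zero. Thus (C.5) forces $G^3/\nu\to0$.

(b) Let $a_g=\epsilon\downarrow0$ for all $g$. Use $v_g=a_g'/\epsilon$ and the off-diagonal entries of $M'$ as variables. By (1), $M'_{gg}\to L_g$. Up to an additive constant, $f_b$ converges to

$$
\sum_gd_g\Big(\log v_g-\frac b2w_gv_g^2\Big)+\log\det M'-\frac b2\operatorname{tr}(L^{-1}W_0L^{-1}M'^2),
$$

where $L=\operatorname{diag}(L_1,\dots,L_G)$ and $M'$ now has the diagonal of $L$. So $\hat a_g/\epsilon\to(bw_g)^{-1/2}$, and (C.6) gives

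$$
\frac{c^\top(\hat\gamma-\gamma^\circ)}{\operatorname{se}(c)}\to\sqrt{\frac{2\nu}{R-G}}\sum_gd_g\Big\{\varphi(bw_g)+\frac{1-b}2w_g\Big\}.
$$

Here $\varphi\ge0$, $R-G\ge R/2$, and $\sum_gd_gw_g/(R-G)\to1$ in probability. Thus (C.5) forces $(1-b)^2R\nu\to0$. ∎

**Proof of Corollary 1.** Let $V=\operatorname{Bdiag}(\Sigma\otimes V_x^{-1},\Psi^{-1})$ and $\theta^\circ=(\hat\beta^\top,\gamma^{\circ\top})^\top$. The estimator $\hat\beta$ is Gaussian and independent of $\gamma^\circ$. By (A.4), the distribution function of $c^\top(\theta^\circ-\theta)/(c^\top Vc)^{1/2}$ is within $C\nu^{-1/2}$ of $\Phi$.

Put $\epsilon=(G/\nu)^{1/3}$. We may assume $\epsilon\le1/4$, since otherwise the claim holds by enlarging $C$. By (6), Lemma 1 and Markov's inequality, outside an event of probability at most $C\epsilon$ we have

$$
|c^\top(\check\theta-\theta^\circ)|\le\epsilon(c^\top Vc)^{1/2}\qquad\text{and}\qquad\|W-I\|\le\epsilon .
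$$

The second inequality and Proposition 1 give $|c^\top\hat Vc/c^\top Vc-1|\le2\epsilon$. The result follows because $\Phi$ is Lipschitz and $\sup_x|\Phi((1+h)x)-\Phi(x)|\le C|h|$ for $|h|\le1/2$. ∎
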